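# Metric Entropy Characterizes When Changing Concepts Can Be Predicted and Robustly Estimated

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner sees one random example of each function in an unknown sequence $f_1,\dots,f_n$, which belongs to a known family. Bartlett, Ben-David and Kulkarni (2000) proved that the sequence can be estimated if the family induces subexponentially many labellings of a random sample. We give a strictly weaker condition and prove converses. Let $\kappa$ be the largest $k$ such that, under some distribution, the family contains $2^k$ sequences of which any two disagree on at least $k$ examples in expectation. Then $\kappa=o(n)$ is equivalent to online predictability, and to estimability at every label noise rate below $1/2$. It is also equivalent to estimability without noise, provided the family is simple under at least one distribution. No condition on distances can avoid such a proviso. A local version of $\kappa$ bounds the estimation error for every family. For every family whose members agree at some point, this bound is optimal within a constant factor at each positive noise rate, and within one logarithm without noise.

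**Keywords:** computational learning theory, concept drift, metric entropy, estimation, prediction

## 1. Introduction

We study which rules of change allow a changing concept to be learned from random examples. The rule need not say that the change is slow. The region lit by a rotating beacon moves quickly but regularly. A scene filmed through falling snow differs unpredictably from frame to frame, although each part of it is hidden only briefly. We seek one criterion that covers all such rules.

In the model of Bartlett, Ben-David and Kulkarni (2000), points $x_1,\dots,x_n$ are drawn independently from an unknown distribution $P$, and $x_i$ is labelled by a binary function $f_i$. The sequence $(f_1,\dots,f_n)$ lies in a known family $F_n$, and error is the misclassification probability averaged over time. Their main result (their Theorem 2) says that, for $n\ge 6/\epsilon$, the probability that some consistent member of $F_n$ has error at least $\epsilon$ is less than

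$$2^{1-n\epsilon/2}\,E|F_{n|x}|^2, \tag{1}$$

where $F_{n|x}$ is the set of labellings of the sample by $F_n$. We replace the number of labellings by two packing dimensions, which satisfy

$$\kappa^\circ\le\kappa\le 1+\log\sup_P E|F_{n|x}|.$$

Both can be bounded while the right side is at least $n$. The results are as follows.

**Estimation.** An algorithm that does not know $P$ has error $O((\kappa^\circ+\ln(3/\delta))/n)$ with probability $1-\delta$. It tolerates label noise and targets outside $F_n$. For each individual $P$, it also satisfies (1) up to the values of the constants. A lower bound for each family complements this result.

**Prediction.** The optimal expected number of online mistakes lies between $\kappa/\log(n/\kappa)$ and $\kappa\log(n/\kappa)$, up to constants, for every family. Thus prediction with vanishing error is possible exactly when $\kappa=o(n)$.

Much of the work on changing concepts concerns slow drift within a class of finite VC-dimension. Long (1999) found the optimal drift rate in the model of Helmbold and Long (1994), and Hanneke, Kanade and Yang (2015) adapted to unknown, varying rates. A general family can be treated as a single class on $\{1,\dots,n\}\times X$. Aliakbarpour et al. (2024) characterize multitask learning by the VC-dimension of this class, and Hanneke and Moran (2026) give a uniform Bernstein inequality for examples that are not identically distributed. Like (1), these bounds rest on uniform convergence and gain nothing from the examples having a common distribution. They are vacuous for a family that produces every labelling, whereas such a family can have $\kappa\le3$.

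Metric entropy is a classical tool for fixed targets. It characterizes learnability under a known distribution (Benedek & Itai, 1991), but an entropy bound does not suffice in general when the distribution is only known to lie in a given set (Dudley et al., 1994). Our dimensions are analogues of the entropy fixed points of Yang and Barron (1999) and, most closely, of the global and local fixed points of Zhivotovskiy and Hanneke (2018). The latter authors analyse empirical risk minimization for a fixed target, and prove a lower bound under a regularity assumption. For sequences, empirical risk minimization can fail. We minimize over a data-dependent cover, an idea of Buescher and Kumar (1996), and count by shells as in Bshouty, Li and Long (2009). What makes this work for sequences is that the cover compares all $n$ functions at all $n$ points. It is then independent of the random matching of points to times, and the matching supplies the concentration we need.

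Section 2 defines the dimensions. Section 3 gives upper and lower bounds for estimation. Section 4 treats prediction and ends with the characterization, Theorem 10. We consider families that do not depend on $P$, and we ignore computational cost.

## 2. Basic notation

Let $X$ be a set and $F_n$ a nonempty set of sequences $f=(f_1,\dots,f_n)$ of functions from $X$ to $\{0,1\}$. We assume that all functions, events and selections below are measurable, as is automatic for countable $X$. For a distribution $P$ on $X$, put

$$\rho_P(f,g)=\sum_{i=1}^n P\{u: f_i(u)\ne g_i(u)\},\qquad \bar d_P(f,g)=\rho_P(f,g)/n.$$

We identify $z\in X^m$ with its empirical distribution, so that

$$\rho_z(f,g)=\frac1m\,\big|\{(i,j): f_i(z_j)\ne g_i(z_j)\}\big|.$$

For $x\in X^n$, this should be distinguished from $S_x(f,g)=|\{i:f_i(x_i)\neq g_i(x_i)\}|$. Let $F_{n|x}=\{(f_1(x_1),\dots,f_n(x_n)):f\in F_n\}$. A set is *$r$-separated* if its distinct elements are at distance at least $r$.

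**Definition 1.** Distances here are measured by $\rho_P$.

- $K(P)$ is the largest integer $k\ge0$ such that $F_n$ has a $k$-separated subset of size $2^k$.
- $K^\circ(P)$ is the largest integer $k\ge0$ such that, for some $r\ge k$, $F_n$ has a subset of size $2^k$ whose pairwise distances lie in $[r,4r]$.
- $\kappa=\max_PK(P)$, $\ \kappa^\circ=\max_PK^\circ(P)$ and $\kappa_{\min}=\min_PK(P)$.

Clearly $K^\circ(P)\le K(P)\le n$. If all members of $F_n$ take the same sequence of values at some point of $X$, then $\kappa_{\min}=0$.

We write $\log$ for the binary logarithm, $H$ for binary entropy, and $L(k)=\log(4n/(k+1))$. The symbols $c,c'$ denote positive universal constants, and $c_\eta>0$ depends only on $\eta$. Their values may change between occurrences.

**Lemma 2.** *Let $k>K^\circ(P)$ be an integer and let $N\subseteq F_n$ be $2k$-separated. For any sequence $f$ and any $R\ge2k$, at most $(2R/k)^k$ elements of $N$ lie within distance $R$ of $f$. Consequently,*
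$$K(P)\le\max\{2k,\ k\log(2n/k)\}.$$

**Proof:** Consider a subset of $F_n$ of diameter at most $4s$, where $s\ge k$. A maximal $s$-separated subset of it has fewer than $2^k$ elements. Hence it splits into fewer than $2^k$ pieces, within each of which all distances are less than $2s$.

Let $j=\lceil\log(R/k)\rceil$. Starting from the members of $F_n$ within distance $R$ of $f$, split repeatedly with $s=2^{j-1}k,\dots,2k,k$. This leaves at most $2^{kj}\le(2R/k)^k$ pieces, each containing at most one element of $N$. If $K(P)\ge2k$, applying this with $R=n$ to a set witnessing $K(P)$ gives the last claim. □

We use the following inequality of Chatterjee (2007, Proposition 1.1). Let $a_{ij}\in[0,1]$ for $i,j\le m$, let $\sigma$ be a uniformly random permutation of $\{1,\dots,m\}$, and let $S=\sum_i a_{i\sigma(i)}$ have mean $\mu$. Then, for $t>0$,

$$\Pr\{|S-\mu|\ge t\}\le2\exp\left(-\frac{t^2}{4\mu+2t}\right). \tag{2}$$

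In particular, $\Pr\{S\le\mu/2\}\le2e^{-\mu/20}$ and $\Pr\{S=0\}\le2e^{-\mu/6}$.

Suppose that $x$ consists of the first $n$ entries of a random permutation of a fixed $z\in X^m$, where $m\ge n$. Then both $S_x(f,g)$ and $\rho_x(f,g)$ are sums of this kind, with mean $\rho_z(f,g)$. For $i\le n$, take $a_{ij}=|f_i(z_j)-g_i(z_j)|$ in the first case and $a_{ij}=\frac1n\sum_l|f_l(z_j)-g_l(z_j)|$ in the second. The remaining rows are zero.

## 3. Sequence estimation

**Definition 3.** Let $0\le\eta<1/2$ and $\gamma=1-2\eta$. A sample for the target $f$ consists of $x\sim P^n$ and labels $y_i$, obtained by flipping each $f_i(x_i)$ independently with probability $\eta$. Define

$$\mathcal E_\eta=\inf_A\ \sup_{P,\ f\in F_n}E\,\rho_P(A(x,y),f),$$

where $A$ may be randomized and may return any sequence of binary functions. The families $(F_n)$ are *estimable at noise rate $\eta$* if $\mathcal E_\eta=o(n)$, and *estimable* if this holds for $\eta=0$.

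Since $\bar d_P\le1$, estimability is equivalent to achieving error below $\epsilon$ with probability $1-\delta$, for all $\epsilon,\delta>0$ and all sufficiently large $n$.

Our algorithm first chooses a maximal $2(K^\circ(x)+1)$-separated subset $N_x$ of $F_n$ under $\rho_x$, by a rule that ignores the labels and the order of the points. This set is finite by Lemma 2. The algorithm returns an element $\hat f\in N_x$ that minimizes $|\{i:\hat f_i(x_i)\ne y_i\}|$. It needs no knowledge of $P$, $\eta$, $\epsilon$ or $\delta$. The following theorem is proved in Appendix A.

**Theorem 4.** *Let $P$ be any distribution and $k\ge1$ an integer. Let $f$ be any sequence with $\rho_P(f,g^*)\le k$ for some $g^*\in F_n$. Then*

$$\Pr\left\{\rho_P(\hat f,f)\ge\frac{2500k}{\gamma^3}\right\}\le3e^{-k}+P^n\{x:K^\circ(x)\ge k\}+2P^{2n}\{z:K^\circ(z)\ge k\}.$$

To compare this with (1), we relate packings to labellings.

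**Lemma 5.** *For every $P$, we have $2^{K(P)}\le2E|F_{n|x}|$. For all integers $m\ge n$ and $k\ge1$,*
$$P^m\{z:K(z)\ge k\}\le3e^{-k/6}E|F_{n|x}|.$$
*The expectations are over $x\sim P^n$.*

**Proof:** Suppose that $|G|=2^k$ and that any two distinct members of $G$ label a random $x$ identically with probability at most $p$. Let $Z$ be the fraction of pairs in $G\times G$ that label $x$ identically. The Cauchy–Schwarz inequality gives $|G_{|x}|\ge1/Z$, so by Jensen's inequality $E|G_{|x}|\ge1/(2^{-k}+p)$.

If $G$ is $k$-separated under $P$ and $x\sim P^n$, we may take $p=e^{-k}$. This gives the first claim. For the second, fix $z$ with $K(z)\ge k$, take $G$ to be $k$-separated under $\rho_z$, and let $x$ be the first $n$ entries of a random permutation of $z$. By (2) we may take $p=2e^{-k/6}$, so $E[\,|F_{n|x}|\mid z\,]\ge e^{k/6}/3$. Now average over $z\sim P^m$. □

**Corollary 6.** *The following hold for every $P$.*

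1. *For every target $f$ and $0<\delta<1$, with probability at least $1-\delta$,*
$$\bar d_P(\hat f,f)\le\frac{5000}{\gamma^3}\left(\inf_{g\in F_n}\bar d_P(f,g)+\frac{\kappa^\circ+\ln(3/\delta)}n\right).$$
*In particular, $\mathcal E_\eta\le c\gamma^{-3}(\kappa^\circ+1)$.*

2. *For $f\in F_n$, $\eta=0$ and $\epsilon>0$,*
$$\Pr\{\bar d_P(\hat f,f)\ge\epsilon\}\le15\,e^{-n\epsilon/15000}\,E|F_{n|x}|.$$

**Proof:** For part 1, let $k$ be the least integer exceeding each of $\kappa^\circ$, $\ln(3/\delta)$ and $\inf_g\rho_P(f,g)$. The last two terms in Theorem 4 then vanish. Integrating over $\delta$ bounds $\mathcal E_\eta$.

For part 2, let $k=\lfloor n\epsilon/2500\rfloor$. The claim is trivial if $k=0$. Otherwise Theorem 4 and Lemma 5 bound the probability by $12e^{-k/6}E|F_{n|x}|$. □

So only constants are lost relative to (1). To see what can be gained, let $X=\mathbb N$ and take any family $G_n$. Let $F_n$ contain every sequence obtained from a member of $G_n$ by flipping the label of each point at no more than one time. This models brief occlusions. Such a change moves a sequence by at most 1 in every $\rho_P$, so $\kappa(F_n)\le\kappa(G_n)+2$.

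If $P$ is uniform on $n^2$ points, the examples are distinct with probability at least $1/2$. In that event every member of $G_n$ can be perturbed to give every labelling, so $E|F_{n|x}|\ge2^{n-1}$. When $G_n$ consists of the all-zero and all-one sequences, our expected error is $O(1/n)$. Yet (1) is vacuous, the VC-dimension on $\{1,\dots,n\}\times X$ is infinite, and a consistent algorithm can have error at least $1-2/n$ with probability $1/2$. Here one could instead work with $G_n$ and treat the occlusions as approximation error, as Bartlett et al. do for slow drift. Theorem 4 does not require such a decomposition to be found, or to exist.

The next theorem is a converse for each individual family. Its proof is in Appendix B.

**Theorem 7.** *For every $F_n$ and every $0<\eta<1/2$,*

$$\mathcal E_\eta+\kappa_{\min}+1\ge c_\eta\kappa^\circ\qquad\text{and}\qquad\mathcal E_0+\kappa_{\min}+1\ge\frac{c\,\kappa^\circ}{L(\kappa^\circ)}.$$

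Thus, whenever $\kappa_{\min}=0$ and $\eta>0$, the quantities $\mathcal E_\eta+1$ and $\kappa^\circ+1$ agree within a factor depending only on $\eta$. Two examples show that no description of $\mathcal E_0$ by the pseudometric spaces $(F_n,\rho_P)$ alone can avoid a proviso or a logarithmic gap. Both have $X=\{a,b\}$.

First, index sequences by $w\in\{0,1\}^n$, where $n\ge2$. In one family put $f_i(a)=f_i(b)=w_i$. In another put $f_i(a)=w_i$ and $f_i(b)=w_{i+1}$, with indices taken cyclically. Under every $P$, the distance in both families is the Hamming distance between indices. The first family has $\mathcal E_0=0$. In the second, under the uniform distribution, each $w_i$ goes unobserved with probability $1/4$. Choosing $w$ uniformly gives $\mathcal E_0\ge n/8$.

Second, let $m=2^j\ge4$ and $n=m^2/4$. Let all functions vanish at $b$, so that a sequence is described by its word of values at $a$. One family consists of $m$ words with disjoint supports of size $m/4$. The other consists of the $m$ words of the Hadamard code of length $m$, padded with zeros. In both, all pairwise distances equal $P(a)m/2$, so $\kappa=\kappa^\circ=j$ and $\kappa_{\min}=0$.

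In the first family a single positive label identifies the target. Predicting zero until one appears makes at most one mistake, so $\mathcal E_0\le1$. In the second, take $P(a)=j/(4m)$. The distances are $j/8$, and the labels have conditional entropy at most $j/4$ given $x$. Inequality (4) of Appendix B gives $j-16\mathcal E_0\le1+j/4$, so $\mathcal E_0=\Omega(\log n)$.

## 4. Prediction

Bartlett et al. derive predictors from estimators when the target varies slowly. We make no assumption of that kind.

**Definition 8.** A *prediction strategy* chooses each binary function $h_t$, possibly at random, from the examples $(x_i,y_i)$ with $i<t$. Define $\mathcal M_\eta$ as $\mathcal E_\eta$ was defined, with the infimum restricted to sequences $h=(h_1,\dots,h_n)$ produced in this way. The families $(F_n)$ are *predictable* if $\mathcal M_0=o(n)$.

Note that $E\rho_P(h,f)$ is the expected number of times that $h_t(x_t)\ne f_t(x_t)$.

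**Theorem 9.** *For every $F_n$, the following hold.*

1. *For $0\le\eta<1/2$, $\ \mathcal M_\eta\le c\gamma^{-2}(\kappa+1)L(\kappa)$.*
2. *$\mathcal M_0+1\ge c\kappa/L(\kappa)$, and $\mathcal M_\eta+1\ge c_\eta\kappa$ for $0<\eta<1/2$.*

**Proof: 1.** We run the weighted majority algorithm (Littlestone & Warmuth, 1994) on covers rebuilt in blocks of doubling length, as Lazaric and Munos (2012) do for a fixed class.

Let $k=\kappa+1$, and predict arbitrarily for $t\le k$. Divide the remaining times into blocks $m<t\le\min\{2m,n\}$, for $m=k,2k,4k,\dots$. There are at most $L(\kappa)$ blocks, so it suffices to bound the expected error on each by $c\gamma^{-2}k$.

Fix $m$. Let $F'=\{(g_{m+1},\dots,g_{2m}):g\in F_n\}$, where $g_t=0$ for $t>n$, and let $f'\in F'$ correspond to the target. Restriction does not increase distances, so $\kappa(F')<k$. With $x=(x_1,\dots,x_m)$, let $N$ be a maximal $k$-separated subset of $F'$ under $\rho_x$. Then $|N|<2^k$, and some $g^0\in N$ has $\rho_x(f',g^0)<k$.

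Apply Lemma 12 of Appendix A to $F'$, with an integer $j\ge k$ in place of $k$ and with $b=300j$. It gives $\Pr\{\rho_P(f',g^0)\ge2440j\}\le4e^{-6j}$. Summing over $j$,

$$E\rho_P(f',g^0)\le2500k. \tag{3}$$

For $g\in N$, let $D_t(g)$ be the number of labels in the block before time $t$ that $g$ contradicts, minus the number that $f$ contradicts. Put $w_t(g)=(1+\gamma)^{-D_t(g)}$ and $W_t=\sum_{g\in N}w_t(g)$. The normalized weights can be computed without knowing $f$. Let $h_t$ be the weighted majority vote of the functions $g_t$. Then

$$P(h_t\ne f_t)\le2e_t,\qquad\text{where } e_t=\sum_{g\in N}\frac{w_t(g)}{W_t}P(g_t\ne f_t).$$

The weight of $g$ changes only when $g_t(x_t)\ne f_t(x_t)$. In that case it is multiplied by a factor with mean

$$\frac{1-\eta}{1+\gamma}+\eta(1+\gamma)=1-\frac{\gamma^2}2.$$

By Jensen's inequality, the conditional expectation of $\ln(W_{t+1}/W_t)$ given the past is at most $-\gamma^2e_t/2$.

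The total weight starts below $2^k$. It ends at no less than $2^{-S}$, where $S$ counts the times in the block with $g^0_t(x_t)\ne f_t(x_t)$. Since $g^0$ is determined before the block begins, (3) gives $ES\le2500k$. Therefore $(\gamma^2/2)E\sum_te_t\le2501k\ln2$, as required.

**2.** We may assume $\kappa\ge1$. Apply Lemma 13 of Appendix B to a distribution and a set witnessing $\kappa$, with $\hat f=h$. Taking the infimum over strategies gives
$$\kappa\le2\mathcal M_\eta+1+\psi_\eta(\mathcal M_\eta).$$
For $\eta>0$ the function $\psi_\eta$ is linear, and the claim follows. For $\eta=0$ we obtain $\kappa\le c\psi_0(\mathcal M_0+1)$ and use (5). □

If hypotheses must be components of legal sequences, the strategy can output $g_t$ with probability $w_t(g)/W_t$, and the same proof applies.

The family of disjoint words in Section 3 has $\mathcal M_0\le1$ and $\kappa=\Theta(\log n)$, so the logarithm in part 2 is needed. The logarithm in part 1 is needed up to a factor of $\log\log n$, as the following example shows.

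Let $d$ be large and even, $J=\lfloor d/\log d\rfloor$ and $n=d^J/2$. For $w=(w^1,\dots,w^J)\in(\{0,1\}^d)^J$, call the tuples $(w^1,\dots,w^{j-1},a)$ with $1\le a\le d$ the *level $j$ points* of $w$. Let $X$ contain all such tuples and one extra point. The target indexed by $w$ is constant in time. It takes the value $w^j_a$ at its $a$th level $j$ point, and is zero at points belonging to none of its levels. A nonzero labelling of a sample is determined by the deepest level point of $w$ in the sample and the corresponding word $w^j$. Hence $|F_{n|x}|\le1+n2^d$, and $\kappa=O(d)$ by Lemma 5.

Choose $w$ uniformly. Give each of its level $j$ points mass $d^{-j}/2$, and give the remaining mass to the extra point. A level $j$ point and all deeper points together have mass at most $3d^{-j}/2$. So for $t\le d^j/2$, with probability at least $1/4$ none of them has appeared before time $t$. In that event the label of the point is a fair coin given the point and the data. Summing over levels, times and points,

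$$\mathcal M_0\ge\sum_{j=1}^J\frac{d^j}2\cdot d\cdot\frac{d^{-j}}2\cdot\frac18=\frac{Jd}{32}=\Omega\left(\frac{\kappa\log n}{\log\log n}\right).$$

Together, the bounds for estimation and prediction give the characterization.

**Theorem 10.** *For any families $(F_n)_{n\ge1}$, the following are equivalent.*

1. *$\kappa(F_n)=o(n)$.*
2. *The families are predictable.*
3. *The families are estimable at every noise rate $\eta<1/2$.*
4. *The families are estimable and $\kappa_{\min}(F_n)=o(n)$.*

**Proof:** Statement 1 implies the others by Theorem 9 and Corollary 6, since $\kappa^\circ,\kappa_{\min}\le\kappa$. Statement 2 implies 1 by part 2 of Theorem 9. Statement 4 gives $\kappa^\circ=o(n)$ by Theorem 7, and Lemma 2 with $k=\kappa^\circ+1$ then gives 1.

Finally, Lemma 13 applied to a set witnessing $\kappa$ gives
$$\kappa\le2\mathcal E_\eta+1+n(1-H(\eta)).$$
Under statement 3, therefore, $\limsup\kappa/n\le1-H(\eta)$ for every $\eta<1/2$. Letting $\eta\to1/2$ gives 1. □

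By Lemma 5, the proviso in statement 4 holds as soon as $\log E|F_{n|x}|=o(n)$ for a single choice of distributions $P_n$. So if the condition of Bartlett et al. holds under even one distribution, then $\kappa=o(n)$ is necessary and sufficient for estimability under all distributions.

## Appendix A: Proof of Theorem 4

**Lemma 11.** *Let $K^\circ(z)<l\le k$ be integers, let $N\subseteq F_n$ be $2l$-separated under $\rho_z$, and let $0<\gamma\le1$. For every sequence $f$,*

$$\sum_{g\in N:\ \rho_z(f,g)\ge300k/\gamma^3}\exp\left(-\frac{\gamma^2\rho_z(f,g)}{20}\right)\le e^{-6k}.$$

**Proof:** Let $R\ge300k/\gamma^3$. By Lemma 2, the number of elements of $N$ within distance $2R$ of $f$ is at most

$$(4R/l)^l\le(4R/k)^k\le\exp(\gamma^2R/40).$$

The first inequality holds because $(4R/u)^u$ increases for $u\le4R/e$. The second says that $\ln(4v)\le\gamma^2v/40$ for $v\ge300/\gamma^3$. Since $\ln(4v)/v$ decreases there, it suffices to check the endpoint, where $\ln1200+3\ln(1/\gamma)\le7.5/\gamma$.

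The terms with $R\le\rho_z(f,g)<2R$ thus contribute at most $\exp(-\gamma^2R/40)$. Taking $R=2^j\cdot300k/\gamma^3$ bounds the whole sum by $\sum_{j\ge0}\exp(-7.5\cdot2^jk)\le e^{-6k}$. □

**Lemma 12.** *For every $P$, every sequence $f$, every integer $k\ge1$ and every $b\ge300k$,*

$$P^n\{x:\exists g\in F_n,\ \rho_x(f,g)\le b,\ \rho_P(f,g)\ge8b+40k\}\le4e^{-6k}+2P^{2n}\{z:K^\circ(z)\ge k\}.$$

**Proof:** We use the standard double sample argument. Fix $x$ in the event on the left, with witness $g$, and draw $x'\sim P^n$ independently. Then $\rho_{x'}(f,g)$ is a sum of independent $[0,1]$-valued variables. Its mean is $\mu=\rho_P(f,g)\ge8$ and its variance is at most $\mu$. By Chebyshev's inequality it is at least $\mu/2$ with probability at least $1/2$.

For $z=(x,x')$ we have $\rho_z=(\rho_x+\rho_{x'})/2$. So the left side is at most twice the probability of the event

$$B=\{\exists g\in F_n:\ \rho_x(f,g)\le b,\ \rho_z(f,g)\ge2b+10k\}.$$

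A random permutation of $z$ preserves its distribution and leaves $\rho_z$ unchanged. Fix $z$ with $K^\circ(z)<k$, and a maximal $2k$-separated subset $N$ of $F_n$ under $\rho_z$. Let $x$ be the first half of a random permutation of $z$.

If $g$ witnesses $B$, choose $g'\in N$ with $\rho_z(g,g')<2k$. Then $\rho_x(g,g')<4k$, so

$$\rho_z(f,g')\ge2b+8k\ge300k\qquad\text{and}\qquad\rho_x(f,g')\le b+4k\le\tfrac12\rho_z(f,g').$$

For fixed $g'$, (2) bounds the probability that $\rho_x(f,g')\le\frac12\rho_z(f,g')$ by $2\exp(-\rho_z(f,g')/20)$. Lemma 11 with $l=k$ and $\gamma=1$ therefore bounds the conditional probability of $B$ by $2e^{-6k}$. Averaging over $z$ completes the proof. □

**Proof of Theorem 4:** Put $b=300k/\gamma^3$. Generate $x$ by drawing $z\sim P^n$ and permuting it at random, so that $\rho_x=\rho_z$ and $N_x=N_z$.

The variable $\rho_z(f,g^*)$ is a sum of independent $[0,1]$-valued variables, and has mean at most $k$. Hence $Ee^{\rho_z(f,g^*)}\le e^{(e-1)k}$, and $\rho_z(f,g^*)>3k$ with probability at most $e^{-k}$.

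Fix $z$ with $\rho_z(f,g^*)\le3k$ and $K^\circ(z)<k$. By maximality, some $g^0\in N_z$ has $\rho_z(f,g^0)\le5k$. Let $D(g)$ be the number of labels that $g$ contradicts, minus the number that $f$ contradicts. The algorithm minimizes $D$ over $N_z$. Since $D(g^0)\le S_x(f,g^0)$, inequality (2) with $t=10k$ gives

$$\Pr\{D(g^0)\ge15k\mid z\}\le2e^{-5k/2}\le e^{-k}.$$

Now consider $g\in N_z$ with $\mu=\rho_z(f,g)\ge b$. Given $x$, the variable $D(g)$ is a sum of $S=S_x(f,g)$ independent signs, each with mean $\gamma$. By Hoeffding's inequality it is at most $\gamma S/2$ with probability at most $e^{-\gamma^2S/8}$. Separating the case $S\le\mu/2$ and using (2),

$$\Pr\{D(g)\le\gamma\mu/4\mid z\}\le2e^{-\mu/20}+e^{-\gamma^2\mu/16}\le3e^{-\gamma^2\mu/20}.$$

By Lemma 11 with $l=K^\circ(z)+1$, these probabilities sum to at most $3e^{-6k}$. Also $\gamma\mu/4\ge75k$. So, except with conditional probability $e^{-k}+3e^{-6k}$, every such $g$ has $D(g)>D(g^0)$. It follows that

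$$\Pr\{\rho_x(\hat f,f)\ge b\}\le2e^{-k}+3e^{-6k}+P^n\{x:K^\circ(x)\ge k\}.$$

Combine this with Lemma 12, noting that $8b+40k\le2500k/\gamma^3$ and $7e^{-6k}\le e^{-k}$. □

## Appendix B: Proof of Theorem 7

For $u>0$, define

$$\psi_0(u)=u\log\left(e+\frac{en}u\right),\qquad\psi_\eta(u)=u\,\gamma\log\frac{1-\eta}\eta\quad(\eta>0),$$

and let both vanish at $u=0$. These functions are continuous and increasing. Also $\psi_0(u)\ge u$, and $\psi_0(au)\le a\psi_0(u)$ for $a\ge1$. For $1\le k\le n$,

$$k\le c\,\psi_0(u)\quad\Longrightarrow\quad u\ge c'k/L(k). \tag{5}$$

Indeed, if $u<k$ then $v=k/u$ satisfies $v\le c\log(2en/k)+c\log v$, which forces $v=O(L(k))$.

The next lemma is Fano's method, in the form used by Yang and Barron (1999).

**Lemma 13.** *Let $G$ be finite and $s$-separated under $P$, where $s>0$, and let the target $f$ be uniform on $G$. Let $I=I(f;y\mid x)$ be the conditional mutual information, in bits. Every estimate $\hat f$ satisfies*

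$$\left(1-\frac{2E\rho_P(\hat f,f)}s\right)\log|G|\le1+I. \tag{4}$$

*Moreover, $I\le n(1-H(\eta))$, and $I\le\psi_\eta(E\rho_P(h,f))$ for every prediction strategy $h$.*

**Proof:** The points and any internal randomness are independent of $f$, so the information available about $f$ is $I$. The element of $G$ nearest to $\hat f$ is $f$ unless $\rho_P(\hat f,f)\ge s/2$. This has probability at most $2E\rho_P(\hat f,f)/s$. Fano's inequality, which states that a decoder with error probability $p$ has $(1-p)\log|G|\le1+I$, gives (4).

The labels have entropy at most $n$, and conditional entropy $nH(\eta)$ given $f$ and $x$. Hence $I\le n(1-H(\eta))$.

For the last bound, put $u=E\rho_P(h,f)$, and condition on the randomness of the strategy as well as on $x$. This does not change $I$. If $\eta=0$, the labels can be reconstructed in order from the indicators of the events $h_t(x_t)\ne y_t$. These events have probabilities summing to $u$, so subadditivity and concavity of entropy give $I\le nH(u/n)\le\psi_0(u)$.

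If $\eta>0$, we use the fact that $I$ is at most the expected Kullback–Leibler divergence from the law of $y$ given $f$ to any law that does not depend on $f$. Choose the law that generates each $y_t$ in turn by flipping $h_t(x_t)$ with probability $\eta$. By the chain rule, each time with $h_t(x_t)\ne f_t(x_t)$ contributes $\gamma\log((1-\eta)/\eta)$, and other times contribute zero. The expected total is $\psi_\eta(u)$. □

**Proof of Theorem 7:** We dilute a hard distribution with an uninformative one, following Ehrenfeucht et al. (1989). Put $k=\kappa^\circ$ and $k_0=\kappa_{\min}+1$. Fix $a>\mathcal E_\eta$ and an algorithm whose expected $\rho_P$-error is always at most $a$. We claim that

$$k\le4a+k_0+2+2\psi_\eta(16a+2k_0). \tag{6}$$

We may assume that $k>4a+k_0$. Choose a distribution $Q$, a number $r\ge k$, and a set $G\subseteq F_n$ of size $2^k$ whose pairwise $\rho_Q$-distances lie in $[r,4r]$. Choose $P_0$ with $K(P_0)<k_0$. A maximal $k_0$-separated subset of $G$ under $P_0$ has fewer than $2^{k_0}$ elements. Hence some $G'\subseteq G$ has at least $2^{k-k_0}$ elements and $\rho_{P_0}$-diameter at most $2k_0$.

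Let $\lambda=4a/r\le1$ and $P=\lambda Q+(1-\lambda)P_0$. Since $\rho_P$ is linear in $P$, the pairwise $\rho_P$-distances in $G'$ lie in $[4a,\,16a+2k_0]$. Apply Lemma 13 to $G'$ with $s=4a$, taking for $h$ the strategy that follows one fixed member of $G'$. This gives

$$\tfrac12(k-k_0)\le1+\psi_\eta(16a+2k_0),$$

which implies (6).

Now let $a$ decrease to $\mathcal E_\eta$. For $\eta>0$, the theorem follows from the linearity of $\psi_\eta$. For $\eta=0$, we obtain $k\le c\,\psi_0(\mathcal E_0+k_0)$, and (5) completes the proof. □
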